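\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}
\def\bS{\mathbf S}\def\bSS{\bar{\mathbf S}_2}\def\bW{\mathbf W}
\def\bX{\mathbf X}\def\bu{\mathbf u}\def\bzero{\mathbf 0}
\def\bgamma{{\boldsymbol\gamma}}\def\bdelta{{\boldsymbol\delta}}
\def\balpha{{\boldsymbol\alpha}}\def\bbeta{{\boldsymbol\beta}}
\def\bfeta{{\boldsymbol\eta}}\def\btau{{\boldsymbol\tau}}
\def\bDelta{{\boldsymbol\Delta}}
\def\indep{\perp\!\!\!\perp}

\title{\bf Dynamic treatment effects: a short proof of doubly robust inference
under model misspecification}
\author{Claude}
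\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference on dynamic treatment effects rests on several nuisance models, some of
which are likely to be wrong. Zhang, Ji and Bradic proved that their sequential
model doubly robust estimator is asymptotically normal in high dimensions when one
of the two models at each exposure is correct. This paper gives a short,
self-contained proof of that theorem. A single lemma bounds the error of each
penalized nuisance estimator by its sparse rate plus the norm of a mean gradient of
the score. A single estimate of this gradient then gives both the nuisance rates and
the bias of the final estimator, for all patterns of misspecification at once. No
cone condition or restricted strong convexity theorem is used, and the only
empirical process result imported is the Rademacher contraction inequality. The
argument also shows that two sparsity conditions of the original theorem can be
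dropped.
\end{abstract}

\section{Introduction}

When treatments are given in stages, the covariates recorded between stages respond
to earlier treatments and confound later ones. Doubly robust adjustment uses two
nuisance models per stage. With many covariates, these models are hard to specify
and can only be estimated slowly. \citet{zjb}, henceforth ZJB, showed that root-$N$
inference is nevertheless possible with one wrong model at each stage. We give a
simpler proof of this result, their Theorem 3.2, for the same estimator and under
weaker conditions.

\subsection{Counterfactual means under dynamic setups}

The data are $N$ independent copies of $\bW=(Y,A_1,A_2,\bS_1,\bS_2)$, whose law may
depend on $N$. The covariates $\bS_t\in\R^{d_t}$ precede the treatment
$A_t\in\{0,1\}$, and $Y$ is the final outcome. As in ZJB, the first coordinate of
$\bS_1$ is an intercept; see Remark \ref{rem:intercept}. Put
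$\bSS=(\bS_1^\top,\bS_2^\top)^\top$ and $d=d_1+d_2$. With potential outcomes
$Y(a_1,a_2)$, the target is $\theta_{1,1}=\E\{Y(1,1)\}$. The true propensity scores
and outcome regressions are
\begin{align*}
\pi(\bS_1)&=\P(A_1=1\mid\bS_1),& \rho(\bSS)&=\P(A_2=1\mid\bSS,A_1=1),\\
\mu(\bS_1)&=\E\{Y(1,1)\mid\bS_1\},& \nu(\bSS)&=\E\{Y(1,1)\mid\bSS,A_1=1\}.
\end{align*}
With $g(u)=1/(1+e^{-u})$, their working versions are
\[
\pi^*=g(\bS_1^\top\bgamma^*),\qquad \rho^*=g(\bSS^\top\bdelta^*),\qquad
\nu^*=\bSS^\top\balpha^*,\qquad \mu^*=\bS_1^\top\bbeta^*,
\]
where the coefficients are the population minimizers defined in Section
\ref{sec:est}.

\begin{assumption}[Identification]\label{a:basic}
We have $Y=Y(A_1,A_2)$, $Y(1,1)\indep A_1\mid\bS_1$, and
$Y(1,1)\indep A_2\mid(\bSS,A_1=1)$. For a constant $c_0>0$, each of
$\pi,\rho,\pi^*,\rho^*$ lies in $(c_0,1-c_0)$ almost surely.
\end{assumption}

\begin{assumption}[Sequential model double robustness]\label{a:mis}
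(a) $\pi=\pi^*$ or $\mu=\mu^*$. (b) $\rho=\rho^*$ or $\nu=\nu^*$.
\end{assumption}

Let $I_\rho,I_\nu,I_\mu\in\{0,1\}$ indicate that $\rho^*,\nu^*,\mu^*$, respectively,
are misspecified. Assumption \ref{a:mis}(b) says that $I_\rho I_\nu=0$.

\subsection{Existing results}

For one exposure, \citet{vv} proposed choosing the nuisance parameters so that the
gradient of the score has mean zero. \citet{smucler} and \citet{tan} used this
principle for high-dimensional inference under misspecification. For several
exposures, \citet{luedtke} and \citet{rotnitzky} obtained sequential robustness by
doubly robust imputation. \citet{bradic} analyzed a Lasso version of that
imputation, with inference when all models are correct.

ZJB combined these two lines of work, and theirs is the only earlier proof of the
theorem that we know. It treats the nuisance estimators in nine cases and uses
eighteen supporting lemmas. It imports a restricted strong convexity theorem and a
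uniform bound for sample covariance matrices, introduces an enlarged cone for the
second propensity score, and bounds the plug-in errors by different methods for
correct and incorrect models. A separate seven-term decomposition then controls the
bias of the final estimator.

\subsection{Simplifying the analysis: one gradient bound, used twice}

Each nuisance estimator is fitted on its own subsample. Given the earlier fits, it
is therefore an ordinary penalized M-estimator whose gradient at the target need not
have mean zero. We never compare its empirical loss with the loss that uses the
earlier \emph{targets}. Instead, Lemma \ref{l:lasso} shows directly that, for an
$s$-sparse target in $\R^p$,
\begin{equation}\label{eq:idea}
\text{estimation error}\ \lesssim\ \sqrt{s\log p/N}
+\|\text{mean gradient of the loss at the target}\|_2 .
\end{equation}
Its proof bounds the whole loss increment from below by one Lipschitz function,
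whose fluctuation over one $\ell_1$ ball is absorbed by the penalty.

By ZJB's design, the gradients of the four losses are the four blocks of the
gradient of the score. Lemma \ref{l:grad} bounds their means by a population
calculation. Inserted in \eqref{eq:idea}, these bounds give all the nuisance rates.
Integrated along a segment, the same bounds give the final bias.

The ingredients of \eqref{eq:idea} have precedents. Localization by convexity,
combined with symmetrization and contraction, follows \citet{vdg07,vdg08}.
Truncating a quadratic to make it Lipschitz is familiar from proofs of restricted
strong convexity \citep[Theorem 9.36]{wainwright}. \citet{pan} measure the mean
gradient in the Euclidean norm in penalized Huber regression. For linear functions,
bounds like our Lemma \ref{l:max} follow from the chaining results of
\citet{mendelson}. We prove that lemma directly, carrying a compensating term
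through the symmetrization in the spirit of \citet{panchenko}.

\section{The sequential model doubly robust estimator}\label{sec:est}

Everything in this section is due to ZJB. For
$\bfeta=(\bgamma,\bdelta,\balpha,\bbeta)$, abbreviate
\begin{gather*}
w_1=A_1(1+e^{-\bS_1^\top\bgamma}),\quad w_2=A_2(1+e^{-\bSS^\top\bdelta}),\quad
v_1=A_1e^{-\bS_1^\top\bgamma},\quad v_2=w_1A_2e^{-\bSS^\top\bdelta},\\
U=\bSS^\top\balpha-\bS_1^\top\bbeta+w_2(Y-\bSS^\top\balpha).
\end{gather*}
The usual doubly robust score \citep{bang} is
$\psi(\bW;\bfeta)=\bS_1^\top\bbeta+w_1U$. The four losses and their gradients are
\begin{equation}\label{eq:loss}
\begin{aligned}
\ell_1&=(1-A_1)\bS_1^\top\bgamma+v_1,&
\nabla_\bgamma\ell_1&=\nabla_\bbeta\psi=(1-w_1)\bS_1,\\
\ell_2&=w_1(1-A_2)\bSS^\top\bdelta+v_2,\qquad&
\nabla_\bdelta\ell_2&=\nabla_\balpha\psi=w_1(1-w_2)\bSS,\\
\ell_3&=v_2(Y-\bSS^\top\balpha)^2,&
\tfrac12\nabla_\balpha\ell_3&=\nabla_\bdelta\psi=-v_2(Y-\bSS^\top\balpha)\bSS,\\
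\ell_4&=v_1U^2,&
\tfrac12\nabla_\bbeta\ell_4&=\nabla_\bgamma\psi=-v_1U\bS_1.
\end{aligned}
\end{equation}
The targets $\bgamma^*,\bdelta^*,\balpha^*,\bbeta^*$ minimize
$\E\ell_1,\dots,\E\ell_4$ in turn, each with the earlier targets plugged in.

Fix $K\geq2$ and split the sample into equal folds
$\mathcal I_1,\dots,\mathcal I_K$. For each $k$, divide the observations outside
$\mathcal I_k$ into four disjoint subsamples of size $M=N(K-1)/(4K)$. Writing
$\E_{M,j}$ for the average over the $j$th subsample, compute in turn
\begin{align*}
\widehat\bgamma&\in\arg\min_\bgamma\
 \E_{M,1}\ell_1(\bgamma)+\lambda_\bgamma\|\bgamma\|_1,&
\widehat\bdelta&\in\arg\min_\bdelta\
 \E_{M,2}\ell_2(\widehat\bgamma,\bdelta)+\lambda_\bdelta\|\bdelta\|_1,\\
\widehat\balpha&\in\arg\min_\balpha\
 \E_{M,3}\ell_3(\widehat\bgamma,\widehat\bdelta,\balpha)
 +\lambda_\balpha\|\balpha\|_1,&
\widehat\bbeta&\in\arg\min_\bbeta\
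 \E_{M,4}\ell_4(\widehat\bgamma,\widehat\bdelta,\widehat\balpha,\bbeta)
 +\lambda_\bbeta\|\bbeta\|_1.
\end{align*}
Any measurable choice of minimizer is allowed, and the estimate is set to zero if
there is none. Call the result $\widehat\bfeta_{-k}$. The estimator and its variance
estimate are
\[
\widehat\theta_{1,1}=\frac1N\sum_{k=1}^K\sum_{i\in\mathcal I_k}
\psi(\bW_i;\widehat\bfeta_{-k}),\qquad
\widehat\sigma^2=\frac1N\sum_{k=1}^K\sum_{i\in\mathcal I_k}
\{\psi(\bW_i;\widehat\bfeta_{-k})-\widehat\theta_{1,1}\}^2 .
\]

\section{Estimation and inference under model misspecification}\label{sec:main}

All limits are taken as $N,d_1,d_2\to\infty$. The tuning parameters satisfy
$\lambda_\bgamma,\lambda_\bbeta\asymp\sqrt{\log d_1/N}$ and
$\lambda_\bdelta,\lambda_\balpha\asymp\sqrt{\log d/N}$. As in ZJB's proofs, the
implied lower constant must be large enough. The threshold depends only on the
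constants in Assumptions \ref{a:basic} and \ref{a:subg}. Define
\[
r_\bgamma^2=\frac{\|\bgamma^*\|_0\log d_1}{N},\quad
r_\bdelta^2=\frac{\|\bdelta^*\|_0\log d}{N},\quad
r_\balpha^2=\frac{\|\balpha^*\|_0\log d}{N},\quad
r_\bbeta^2=\frac{\|\bbeta^*\|_0\log d_1}{N}.
\]

\begin{assumption}[Sparsity]\label{a:sparse}
$r_\bgamma+r_\bdelta+r_\balpha+r_\bbeta=o(1)$.
\end{assumption}

\begin{assumption}[Sub-Gaussianity]\label{a:subg}
Put $\varepsilon=Y(1,1)-\nu^*$ and $\zeta=\nu^*-\mu^*$, and let
$\|X\|_{\psi_2}=\inf\{c>0:\E e^{X^2/c^2}\leq2\}$. The norms
$\|\varepsilon\|_{\psi_2}$, $\|\zeta\|_{\psi_2}$ and
$\sup_{\|\bu\|_2=1}\|\bSS^\top\bu\|_{\psi_2}$ are bounded by constants. For
constants $c_Y,c_{\min}>0$, we have $\E[A_1A_2\{Y(1,1)-\nu\}^2]\geq c_Y$ and
$\lambda_{\min}\{\E(A_1\bSS\bSS^\top)\}\geq c_{\min}$.
\end{assumption}

Write $\sigma^2=\E\{\psi(\bW;\bfeta^*)-\theta_{1,1}\}^2$, let $\bbeta^*_{-1}$ be
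$\bbeta^*$ without its intercept, and put
\[
R_N=r_\bgamma r_\bbeta+r_\bdelta r_\balpha+I_\rho\,r_\bgamma r_\balpha
+I_\nu\,r_\bdelta(r_\bgamma+r_\bdelta)+I_\mu\,r_\bgamma^2 .
\]

\begin{theorem}[Convergence rates]\label{t:rate}
Under Assumptions \ref{a:basic}--\ref{a:subg},
$\sigma\asymp1+\|\bbeta^*_{-1}\|_2$ and
\begin{equation}\label{eq:exp}
\widehat\theta_{1,1}-\theta_{1,1}
=\frac1N\sum_{i=1}^N\{\psi(\bW_i;\bfeta^*)-\theta_{1,1}\}+O_p(R_N)+o_p(N^{-1/2}).
\end{equation}
In particular, $\widehat\theta_{1,1}-\theta_{1,1}=O_p(\sigma N^{-1/2}+R_N)$.
\end{theorem}

\begin{theorem}[Inference under model misspecification]\label{t:main}
Suppose that Assumptions \ref{a:basic}--\ref{a:subg} hold and $R_N=o(N^{-1/2})$.
Then $\sigma^{-1}N^{1/2}(\widehat\theta_{1,1}-\theta_{1,1})\to\mathcal N(0,1)$ in
distribution, and $\widehat\sigma^2=\sigma^2\{1+o_p(1)\}$.
\end{theorem}

\begin{remark}[Comparison of the conditions]
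Theorem \ref{t:main} contains Theorem 3.2 of ZJB and its special case for correct
models, their Theorem 3.3. Their eigenvalue bound on $\mathrm{Cov}(A_1\bSS)$ implies
ours, and they require every term of $R_N$ to be $o(N^{-1/2})$. They also require
\begin{gather*}
(\|\bgamma^*\|_0+\|\balpha^*\|_0)\log d_1\log d+\|\bdelta^*\|_0\log^2d=O(N),\\
I_\mu\,r_\bgamma(r_\bdelta+r_\balpha)=o(N^{-1/2}),
\end{gather*}
and we need neither condition. For example, suppose that only $\mu^*$ is wrong,
$r_\bgamma\asymp r_\bbeta\asymp N^{-0.3}$, $r_\bdelta\asymp N^{-0.45}$ and
$r_\balpha\asymp N^{-0.1}$. Then $R_N\asymp N^{-0.55}$, although
$r_\bgamma r_\balpha\asymp N^{-0.4}$.
\end{remark}

\begin{remark}[Role of the intercept]\label{rem:intercept}
ZJB use the intercept in Step 4 of the proof of their Theorem 3.1, and an earlier
arXiv version states it in the setup. We use it only to compare moments of the
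score. It cannot simply be omitted. Let the first covariate be $1+J$ with
$J\sim\mathrm{Bernoulli}(1/N)$, and let every potential outcome be
$N(1+J)+\varepsilon$. Take $d\asymp N$, the other covariates and $\varepsilon$
standard normal, and the treatments fair coins, all independent. The remaining
hypotheses hold and $\sigma^2=N+3$, but \eqref{eq:exp} gives a centered Poisson
limit.

ZJB express the order of $\sigma$ through $\|\bbeta^*\|_2$. The intercept has to be
removed from this norm, because adding a constant to the outcomes changes it and
leaves $\sigma$ unchanged. This does not affect their inference theorem.
\end{remark}

\section{Theoretical results for the nuisance estimators}\label{sec:nuis}

One statement covers both correct and misspecified models.

\begin{theorem}\label{t:nuis}
Under Assumptions \ref{a:basic}--\ref{a:subg}, with probability tending to one, the
four minimizers exist and
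\begin{align*}
\|\widehat\bgamma-\bgamma^*\|_2&\lesssim r_\bgamma,&
\|\widehat\balpha-\balpha^*\|_2&\lesssim r_\balpha+I_\nu(r_\bgamma+r_\bdelta),\\
\|\widehat\bdelta-\bdelta^*\|_2&\lesssim r_\bdelta+I_\rho r_\bgamma,&
\|\widehat\bbeta-\bbeta^*\|_2&\lesssim r_\bbeta+I_\mu r_\bgamma+I_\nu r_\bdelta
+I_\rho r_\balpha+r_\bdelta r_\balpha .
\end{align*}
\end{theorem}

Under these assumptions, the nine rates in Theorems 4.1 and 4.2 of ZJB follow by
specializing the indicators. When $\mu^*$ is wrong, their bound for
$\widehat\bbeta$ is the sum of all four rates. Here that misspecification adds only
$r_\bgamma$, which is why $R_N$ has no term
$I_\mu r_\bgamma(r_\bdelta+r_\balpha)$.

\section{Discussion}

In this proof, the correctness of the models affects the rates only through three
conditional means, listed in \eqref{eq:cond}. The analysis of the penalized
estimators is the same in every case. It relies on the separate subsamples in ZJB's
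algorithm, as their proof does. It does not cover the variant in their simulations
that fits all four models on one subsample, or tuning by cross-validation. We also
do not claim that the condition $R_N=o(N^{-1/2})$ is necessary.

\section*{Supplementary Material}

The complete proofs follow the references. Section \ref{s:not} fixes notation, and
Section \ref{s:lem} states four lemmas. The theorems are deduced in Section
\ref{s:main}, and the lemmas are proved in Section \ref{s:pf}.

\appendix

\section{Notation}\label{s:not}

Write $\|F\|_{\P,r}=(\E|F|^r)^{1/r}$, and let $\E_M$ denote an average over $M$
independent copies of $\bW$. Constants hidden in $\lesssim$ do not depend on
$N,d_1,d_2$ or $\bfeta$. A star denotes evaluation at $\bfeta^*$. When estimates are
plugged in, $\E$ integrates over a new observation only. The score and the losses
involve $Y$ only when $A_1A_2=1$, so from now on $Y$ stands for $Y(1,1)$.

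Put $e_\bgamma=\|\bgamma-\bgamma^*\|_2$, and define $e_\bdelta,e_\balpha,e_\bbeta$
in the same way. Let $\mathcal B$ be the set of $\bfeta$ for which all four errors
are at most one. With $a=\bSS^\top(\balpha-\balpha^*)$ and
$b=\bS_1^\top(\bbeta-\bbeta^*)$, we have
\begin{equation}\label{eq:U}
U=\zeta+a-b+w_2(\varepsilon-a).
\end{equation}

\section{Auxiliary lemmas}\label{s:lem}

The first two lemmas are population calculations.

\begin{lemma}[Moments]\label{l:mom}
Let Assumptions \ref{a:basic} and \ref{a:subg} hold, fix $r\geq1$, and let
$\bfeta\in\mathcal B$. If $F$ is one of $e^{\pm\bS_1^\top\bgamma}$,
$e^{\pm\bSS^\top\bdelta}$, $a$, $b$, $w_1$, $w_2$, $v_1$, $v_2$, $U$ and
$\psi-\psi^*$, then $\|F\|_{\P,r}\lesssim1$, and $\|F-F^*\|_{\P,r}$ is at most a
constant times the sum of the errors of the blocks on which $F$ depends.
\end{lemma}

\begin{lemma}[Mean gradient]\label{l:grad}
Let Assumptions \ref{a:basic}, \ref{a:mis} and \ref{a:subg} hold. Then
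$\E\psi^*=\theta_{1,1}$ and, for $\bfeta\in\mathcal B$,
\begin{align*}
\|\E\nabla_\bbeta\psi\|_2&\lesssim e_\bgamma,\\
\|\E\nabla_\balpha\psi\|_2&\lesssim e_\bdelta+I_\rho e_\bgamma,\\
\|\E\nabla_\bdelta\psi\|_2&\lesssim e_\balpha+I_\nu(e_\bgamma+e_\bdelta),\\
\|\E\nabla_\bgamma\psi\|_2&\lesssim e_\bbeta+I_\mu e_\bgamma+I_\nu e_\bdelta
+I_\rho e_\balpha+e_\bdelta e_\balpha .
\end{align*}
\end{lemma}

The other two do not involve the causal model. In both, $\bX\in\R^p$ is a function
of $\bW$, with $p\geq2$ and $\|\bX^\top\bu\|_{\psi_2}\leq B\|\bu\|_2$ for all $\bu$.

\begin{lemma}[Maximal inequality]\label{l:max}
Let $f(\bW,\cdot)$ vanish at zero and be $L$-Lipschitz, where $L=L(\bW)\geq1$ and
$\E L^8<\infty$. For each $R>0$, with probability at least $1-2/p-\E L^8/M$,
\[
\sup_{\|\bDelta\|_1\leq R}|(\E_M-\E)f(\bW,\bX^\top\bDelta)|
\leq(2\E L^4+41)BR\sqrt{\log p/M}.
\]
\end{lemma}

\begin{lemma}[Penalized estimation with a biased gradient]\label{l:lasso}
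Let $\xi\in\R$, $\omega\geq0$ and $D\in\{0,1\}$ be functions of $\bW$ with
\[
\E(\xi^8+\omega^8)\leq B,\qquad \E(\omega^{-2};D=1)\leq B,\qquad
\lambda_{\min}\{\E(D\bX\bX^\top)\}\geq1/B .
\]
Let $h(u)$ be $u^2$ or $e^{-u}-1+u$, let $\btau\in\R^p$ have $s$ nonzero entries,
and put
\[
\mathcal F(\bDelta)=\E_M\{\xi\bX^\top\bDelta+\omega h(\bX^\top\bDelta)\}
+\lambda(\|\btau+\bDelta\|_1-\|\btau\|_1),\qquad
m=2\lambda\sqrt s+\|\E(\xi\bX)\|_2 .
\]
There are $\kappa,C>0$, depending only on $B$, with the following property. If
$\lambda\geq C\sqrt{\log p/M}$ and $m\leq\kappa/2$, then with probability at least
$1-2/p-C/M$, the function $\mathcal F$ attains its minimum and every minimizer
satisfies $\|\bDelta\|_2\leq2m/\kappa$.
\end{lemma}

\section{Proofs of the main results}\label{s:main}

\subsection{Proofs of the results in Section \ref{sec:main}}

\begin{proof}[Proof of Theorem \ref{t:rate}]
\textbf{Step 1: bias.} For $\bfeta\in\mathcal B$, integrate the bounds of Lemma
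\ref{l:grad} along the segment from $\bfeta^*$ to $\bfeta$. Since $e_\bgamma\leq1$,
this gives
\[
|\E\psi(\bW;\bfeta)-\theta_{1,1}|\lesssim
e_\bgamma e_\bbeta+e_\bdelta e_\balpha+I_\rho e_\bgamma e_\balpha
+I_\nu e_\bdelta(e_\bgamma+e_\bdelta)+I_\mu e_\bgamma^2 .
\]
Substitute the rates of Theorem \ref{t:nuis} and use $I_\rho I_\nu=0$. At
$\bfeta=\widehat\bfeta_{-k}$, the right side is $O_p(R_N)$.

\textbf{Step 2: cross-fitting.} This step is the standard one \citep{dml}. Put
$\phi_k=\psi(\cdot\,;\widehat\bfeta_{-k})-\psi^*$. Lemma \ref{l:mom} and Theorem
\ref{t:nuis} give
\begin{equation}\label{eq:l2}
\E\phi_k^2=o_p(1).
\end{equation}
Given $\widehat\bfeta_{-k}$, the average of $\phi_k$ over $\mathcal I_k$ has mean
$O_p(R_N)$ by Step 1, and variance at most $(K/N)\E\phi_k^2=o_p(N^{-1})$. The
conditional Chebyshev inequality proves \eqref{eq:exp}.

\textbf{Step 3: moments of the score.} Let $H=w_1^*w_2^*(Y-\nu)$. The difference
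$\psi^*-H$ is a function of $(\bSS,A_1,A_2)$, and $H$ has mean zero given these
variables by Assumption \ref{a:basic}. Hence $\sigma^2\geq\E H^2\geq c_Y$.

Let $V=\bS_1^\top\bbeta^*-\E(\bS_1^\top\bbeta^*)$. It does not involve the intercept
of $\bbeta^*$, so $\|V\|_{\P,4}\lesssim\|\bbeta^*_{-1}\|_2$. Also
$V=\bS_1^\top\bu$ for a vector $\bu$ with $\bu_{-1}=\bbeta^*_{-1}$, so
$\E V^2\geq c_{\min}\|\bbeta^*_{-1}\|_2^2$. Finally,
$\psi^*-\theta_{1,1}-V=w_1^*U^*-\E(w_1^*U^*)$ has bounded fourth moment by Lemma
\ref{l:mom}. Therefore
\begin{equation}\label{eq:kurt}
\sigma\leq\|\psi^*-\theta_{1,1}\|_{\P,4}\lesssim1+\|\bbeta^*_{-1}\|_2
\lesssim1+\|V\|_{\P,2}\lesssim1+\sigma\lesssim\sigma .
\end{equation}
This gives the order of $\sigma$, and the stated rate follows from \eqref{eq:exp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
By \eqref{eq:kurt}, $(\psi^*-\theta_{1,1})/\sigma$ has bounded fourth moment.
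Lyapunov's theorem, \eqref{eq:exp} and $\sigma^2\geq c_Y$ give the normal limit.

Let $\widetilde\sigma$ be the empirical standard deviation of the values
$\psi(\bW_i;\bfeta^*)$. The same moment bound and Chebyshev's inequality give
$\widetilde\sigma/\sigma\to1$ in probability. By the triangle inequality,
\eqref{eq:l2} and the conditional Markov inequality,
\[
|\widehat\sigma-\widetilde\sigma|^2\leq\frac1N\sum_{k=1}^K\sum_{i\in\mathcal I_k}
\phi_k(\bW_i)^2=o_p(1).
\]
Thus $\widehat\sigma/\sigma\to1$ in probability.
\end{proof}

\subsection{Proof of the result in Section \ref{sec:nuis}}

\begin{proof}[Proof of Theorem \ref{t:nuis}]
Take the blocks in the order $\bgamma,\bdelta,\balpha,\bbeta$. At each step,
condition on the earlier subsamples and suppose that the earlier bounds hold. Let
$\widetilde\bfeta$ have the earlier blocks at their estimates and the other blocks
at their targets. Then $\widetilde\bfeta\in\mathcal B$ for large $N$.

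By \eqref{eq:loss}, moving the current block from its target $\btau$ to
$\btau+\bDelta$ changes its loss by exactly
$\xi\bX^\top\bDelta+\omega h(\bX^\top\bDelta)$, where the entries below are
evaluated at $\widetilde\bfeta$.
\begin{center}
\begin{tabular}{cccccc}
\toprule
Block&$\bX$&$\xi$&$\omega$&$h(u)$&$\xi\bX$\\
\midrule
$\bgamma$&$\bS_1$&$1-w_1$&$v_1$&$e^{-u}-1+u$&$\nabla_\bbeta\psi$\\
$\bdelta$&$\bSS$&$w_1(1-w_2)$&$v_2$&$e^{-u}-1+u$&$\nabla_\balpha\psi$\\
$\balpha$&$\bSS$&$-2v_2\varepsilon$&$v_2$&$u^2$&$2\nabla_\bdelta\psi$\\
$\bbeta$&$\bS_1$&$-2v_1U$&$v_1$&$u^2$&$2\nabla_\bgamma\psi$\\
\bottomrule
\end{tabular}
\end{center}
Take $D=A_1A_2$. Then $\E(D\bX\bX^\top)=\E(A_1\rho\,\bX\bX^\top)$ has smallest
eigenvalue at least $c_0c_{\min}$. On $\{D=1\}$, we have
$v_1^{-1}=e^{\bS_1^\top\bgamma}$ and $v_2^{-1}\leq e^{\bSS^\top\bdelta}$. By Lemma
\ref{l:mom}, the moment conditions of Lemma \ref{l:lasso} therefore hold with a
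constant $B$ determined by Assumptions \ref{a:basic} and \ref{a:subg}. As
$M\geq N/8$, this fixes the threshold for the tuning constants.

Lemma \ref{l:grad} bounds $\|\E(\xi\bX)\|_2$, and the first term of the relevant
bound is zero because the current block is at its target. Hence $m=o(1)$. Applying
Lemma \ref{l:lasso} four times shows that, with probability $1-O(1/d_1+1/N)$, the
errors of the estimates satisfy
\begin{gather*}
e_\bgamma\lesssim r_\bgamma,\qquad
e_\bdelta\lesssim r_\bdelta+I_\rho e_\bgamma,\qquad
e_\balpha\lesssim r_\balpha+I_\nu(e_\bgamma+e_\bdelta),\\
e_\bbeta\lesssim r_\bbeta+I_\mu e_\bgamma+I_\nu e_\bdelta+I_\rho e_\balpha
+e_\bdelta e_\balpha .
\end{gather*}
Substitute each bound into the later ones, using $I_\rho I_\nu=0$ and Assumption
\ref{a:sparse}.
\end{proof}

\section{Proofs of the auxiliary lemmas}\label{s:pf}

\begin{proof}[Proof of Lemma \ref{l:mom}]
By overlap, $|\bS_1^\top\bgamma^*|$ and $|\bSS^\top\bdelta^*|$ are at most
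$\log(1/c_0)$. For $x=\bSS^\top\bu$ with $\|\bu\|_2\leq1$, sub-Gaussianity gives
$\|x\|_{\P,r}\lesssim\|\bu\|_2$ and $\|e^{|x|}\|_{\P,r}\lesssim1$ for every fixed
$r$. Since $|e^x-1|\leq|x|e^{|x|}$, both claims hold for the exponentials and for
$a$ and $b$. They hold trivially for $A_1,A_2,\varepsilon,\zeta$. By H\"older's
inequality they pass to sums and products. This covers the remaining variables, by
\eqref{eq:U} and $\psi-\psi^*=b+w_1U-w_1^*U^*$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:grad}]
We have
\begin{equation}\label{eq:cond}
\begin{gathered}
\E(1-w_2^*\mid\bSS,A_1=1)=1-\rho/\rho^*,\qquad
\E(A_2\varepsilon\mid\bSS,A_1=1)=\rho(\nu-\nu^*),\\
\E(U^*\mid\bS_1,A_1=1)=\mu-\mu^* .
\end{gathered}
\end{equation}
The first identity is the definition of $\rho$, and the second is ignorability of
$A_2$. For the third, the second identity and Assumption \ref{a:mis}(b) give
\[
\E(U^*\mid\bSS,A_1=1)=\nu^*-\mu^*+(\rho/\rho^*)(\nu-\nu^*)=\nu-\mu^*,
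\]
and $\E(\nu\mid\bS_1,A_1=1)=\mu$ by ignorability of $A_1$. Assumption
\ref{a:mis}(a) now yields
$\E\psi^*=\E\{\mu^*+(\pi/\pi^*)(\mu-\mu^*)\}=\E\mu=\theta_{1,1}$.

Lemma \ref{l:mom} justifies differentiating under the expectation. Since the targets
are minimizers, \eqref{eq:loss} gives $\E\nabla\psi^*=\bzero$. By \eqref{eq:loss}
and \eqref{eq:U},
\begin{align*}
\nabla_\bbeta\psi-\nabla_\bbeta\psi^*&=-(w_1-w_1^*)\bS_1,\\
\nabla_\balpha\psi-\nabla_\balpha\psi^*
 &=\{-w_1(w_2-w_2^*)+(w_1-w_1^*)(1-w_2^*)\}\bSS,\\
\nabla_\bdelta\psi-\nabla_\bdelta\psi^*&=\{v_2a-(v_2-v_2^*)\varepsilon\}\bSS,\\
\nabla_\bgamma\psi-\nabla_\bgamma\psi^*
 &=\{v_1b-(v_1-v_1^*)U^*-v_1(w_2-w_2^*)\varepsilon\\
 &\qquad-v_1(1-w_2^*)a+v_1(w_2-w_2^*)a\}\bS_1 .
\end{align*}
For any scalar $F$, the Cauchy--Schwarz inequality gives
\[
\|\E(F\bS_1)\|_2\leq\|\E(F\bSS)\|_2=\sup_{\|\bu\|_2=1}\E(F\,\bSS^\top\bu)
\lesssim\|F\|_{\P,2}.
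\]
With Lemma \ref{l:mom} and H\"older's inequality, this proves the four bounds term
by term, with every indicator replaced by one.

It remains to insert the indicators. Each term containing $1-w_2^*$ is
$A_1(1-w_2^*)$ times a function of $\bSS$. Each term containing $\varepsilon$ is
$A_1A_2\varepsilon$ times a function of $\bSS$. The term containing $U^*$ is
$A_1U^*$ times a function of $\bS_1$. By \eqref{eq:cond}, these terms have mean zero
when $I_\rho=0$, $I_\nu=0$ and $I_\mu=0$, respectively.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:max}]
We use the contraction inequality \citep[Theorem 4.12]{lt}. It states that, for
independent uniform signs $\chi_i$, $1$-Lipschitz functions $\varphi_i$ with
$\varphi_i(0)=0$, a bounded set $\mathcal T\subset\R^M$, and a convex increasing
$\Phi:\R_+\to\R_+$,
\[
\E\Phi\Big(\frac12\sup_{z\in\mathcal T}\Big|\sum_i\chi_i\varphi_i(z_i)\Big|\Big)
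\leq\E\Phi\Big(\sup_{z\in\mathcal T}\Big|\sum_i\chi_iz_i\Big|\Big).
\]

By rescaling, assume $B=R=1$. Put $t=\sqrt{\log p/M}$. For real $x$,
\[
2\log\cosh(tLx)\leq\min(t^2L^2x^2,\,2tL|x|)\leq t^2L^4+\min(t^2x^4,x^2).
\]
Using $e^y\leq1+ye^y$, $x^4\leq8e^{x^2/2}$ and $\E e^{X_j^2}\leq2$, we obtain
\begin{equation}\label{eq:cosh}
\E\{\cosh(tLX_j)e^{-t^2L^4/2}\}\leq1+\tfrac12t^2\E(X_j^4e^{X_j^2/2})\leq1+8t^2 .
\end{equation}

Let $Z$ be $M$ times the supremum in the statement, and put
\[
Z_\chi=\sup_{\|\bDelta\|_1\leq1}\Big|\sum_i\chi_if(\bW_i,\bX_i^\top\bDelta)\Big|,
\qquad Q=\sum_iL_i^4 .
\]
Define $Z_\chi'$ and $Q'$ from an independent copy $(\bW_i')$ of the sample, with
the same signs. Then
\begin{align*}
\E e^{tZ/4-t^2(Q+\E Q)/4}
&\overset{(i)}\leq\E e^{t(Z_\chi+Z_\chi')/4-t^2(Q+Q')/4}
\overset{(ii)}\leq\E e^{tZ_\chi/2-t^2Q/2}\\
&\overset{(iii)}\leq\E e^{t\|\sum_i\chi_iL_i\bX_i\|_\infty-t^2Q/2}
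\overset{(iv)}\leq2p(1+8t^2)^M\leq2p^9 .
\end{align*}
For (i), apply Jensen's inequality over the second sample, and exchange $\bW_i$ with
$\bW_i'$ when $\chi_i=-1$. These exchanges leave $Q+Q'$ unchanged. Step (ii) is the
Cauchy--Schwarz inequality. Step (iii) is contraction given the sample, with
$\varphi_i(z)=f(\bW_i,z/L_i)$ and $z_i=L_i\bX_i^\top\bDelta$. For (iv), bound the
maximum by the sum over the $2p$ signed coordinates and apply \eqref{eq:cosh}.

By Markov's inequality, with probability at least $1-2/p$, the exponent on the left
is at most $10\log p=10Mt^2$. This means $Z\leq t(Q+\E Q+40M)$. By Chebyshev's
inequality, $Q\leq\E Q+M$ with probability at least $1-\E L^8/M$. On both events,
$Z/M\leq(2\E L^4+41)t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:lasso}]
Both choices of $h$ satisfy $h(u)\geq\min(u^2,1)/3$. Indeed,
$e^{-u}-1+u\geq u^2/2-u^3/6\geq u^2/3$ on $[-1,1]$, and $h$ is monotone on each side
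of zero. The loss increment at $u=\bX^\top\bDelta$ is therefore at least
\[
f(\bW,u)=\xi u+\omega\min(u^2,1)/3,
\]
which is Lipschitz in $u$ with constant $L=1+|\xi|+\omega$. For
$\|\bDelta\|_2\leq1$, the Cauchy--Schwarz inequality gives
\begin{align*}
B^{-2}\|\bDelta\|_2^4\leq\{\E(Du^2)\}^2
&\leq\E\{\omega\min(u^2,1)\}\,\E\{\omega^{-1}(u^2+u^4);D=1\}\\
&\lesssim\E\{\omega\min(u^2,1)\}\,\|\bDelta\|_2^2 .
\end{align*}
Hence $\E f(\bW,u)\geq\kappa\|\bDelta\|_2^2-\|\E(\xi\bX)\|_2\|\bDelta\|_2$ for some
$\kappa=\kappa(B)>0$. Splitting $\bDelta$ along the support of $\btau$ also gives
$\|\btau+\bDelta\|_1-\|\btau\|_1\geq\|\bDelta\|_1-2\sqrt s\|\bDelta\|_2$.

Suppose that $m>0$. Put $T=2m^2/\kappa$ and
\[
\mathcal K=\{\bDelta:\kappa\|\bDelta\|_2^2/2+\lambda\|\bDelta\|_1\leq T\}.
\]
On $\mathcal K$ we have $\|\bDelta\|_2\leq2m/\kappa\leq1$ and
$\|\bDelta\|_1\leq T/\lambda$. Apply Lemma \ref{l:max} with $R=T/\lambda$. If
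$C=C(B)$ is large enough, then $|(\E_M-\E)f|\leq T/2$ throughout $\mathcal K$, with
the stated probability. On this event, every boundary point of $\mathcal K$
satisfies
\begin{align*}
\mathcal F(\bDelta)
&\geq\kappa\|\bDelta\|_2^2-m\|\bDelta\|_2+\lambda\|\bDelta\|_1-\frac T2\\
&=\frac T2+\frac\kappa2\|\bDelta\|_2^2-m\|\bDelta\|_2
\geq\frac T2-\frac{m^2}{2\kappa}=\frac T4>0 .
\end{align*}
Since $\mathcal F$ is convex and $\mathcal F(\bzero)=0$, it is positive outside the
compact set $\mathcal K$. It therefore attains its minimum, and all minimizers lie
in $\mathcal K$.

If $m=0$, run the same argument with a small positive number in place of $m$, and
let that number decrease to zero. The events in the conclusion decrease, and the
probability bound does not change.
\end{proof}

\end{document}
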